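# The Price of Capacity in Model-Agnostic Assortment Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Assortment optimizers are often designed for the unconstrained problem and then adapted to a limit of $K$ products out of $n$. We ask how much of a guarantee can survive this step. Under any random utility model, a near-optimal unconstrained solver yields about a fraction $\max\{1/K,K/n\}$ of the capacitated optimum, by truncating its answer or by offering a single product. We prove that this is essentially all it yields. For every rational $\beta\in(0,1)$ and every $\epsilon>0$, there is $c>0$ such that, unless NP = RP, no polynomial-time algorithm improves this fraction by a factor $n^\epsilon$ at capacity $K=\lceil n^\beta\rceil$. This holds even if the algorithm knows a mixed logit model in full and may call a $(1-n^{-c})$-approximate unconstrained solver at revenue vectors of its choice. We also give a separation that involves no oracle: a family of mixed logit models whose unconstrained problem has a fully polynomial approximation scheme, but whose capacitated problem admits no polynomial-time ratio $K^{\epsilon-1}$ under the randomized Exponential Time Hypothesis. Both results use exponentially spread revenues, and neither covers exact solvers. In contrast, guarantees for local search do transfer. If every add/drop local optimum of a random utility model is within a factor $\alpha$ of optimal for all revenue vectors, then choice probabilities on sets of at most two products suffice to attain $1/(4\alpha)$ under any matroid constraint.

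## 1 Introduction

In assortment optimization, a firm decides which products to offer to a customer who chooses according to a discrete choice model. Shelves and screens are finite, so the firm can usually offer only $K$ of its $n$ products. The capacitated problem is also a subroutine for other decisions. For example, recent algorithms for inventory planning under general choice models assume a solver for it [13].

Research on a choice model tends to proceed in two steps. The unconstrained problem is solved first, and a capacity constraint is added later. The second step has repeatedly cost little. It loses nothing under the multinomial logit model [21] or the standard nested logit model [14], and about a factor of two under the Markov chain model [5, 8].

Model-agnostic methods would benefit from a general form of this pattern. Yang et al. [26] propose Neural Assortment Optimization, which searches over the Lovász extension of the revenue function using only an evaluation oracle. They handle capacity by substituting a rolling-window extension, and they state that their unconstrained guarantee carries over. Their running time is exponential, and the substituted extension turns out to be discontinuous (Section 3). Their proposal nevertheless raises a basic question. Suppose that some method does solve the unconstrained problem efficiently and nearly optimally. What does it buy once a capacity is imposed?

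Two answers are immediate. Keeping the $K$ most productive items of the unconstrained solution retains about a fraction $K/n$ of the capacitated optimum. Offering the best single product retains $1/K$.

Our main result, Theorem 1, shows that nothing substantially better is possible unless NP = RP. At every capacity $K=\lceil n^\beta\rceil$ with rational $0<\beta<1$, no polynomial-time algorithm beats the better of these two ratios by a factor $n^\epsilon$. The algorithm may read the entire mixed logit model. It may also call a solver of relative error $n^{-c}$, for a constant $c=c(\beta,\epsilon)>0$, adaptively and at arbitrary revenue vectors. Thus the price of capacity for such solvers is $\min\{K,n/K\}$, up to an arbitrarily small power of $n$. It peaks at $\sqrt n$.

The proof must overcome one main difficulty. The solver itself handles an NP-hard problem, so a reduction cannot simply run it. We build instances on which an elementary rule answers a solver call correctly unless that call reveals information about a satisfying assignment of a given formula. If the elementary rule is always correct, the capacitated algorithm decides the formula. Otherwise, the revealed information is enough to decode the assignment.

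Two further results complete the picture. Theorem 2 removes the oracle, at the cost of assuming the randomized Exponential Time Hypothesis. It exhibits mixed logit models with a fully polynomial-time approximation scheme (FPTAS) for the unconstrained problem, on which the ratio $1/K$ cannot be improved to $K^{\epsilon-1}$. Theorem 3 identifies a guarantee that does survive. If add/drop local optima of a random utility model are $\alpha$-approximate for all revenue vectors, a model-agnostic algorithm attains $1/(4\alpha)$ under every matroid constraint.

### Literature Review

**Capacity constraints under specific choice models.** The unconstrained Markov chain problem is solvable in polynomial time [5], while its capacitated version is APX-hard and has a $(1/2-\epsilon)$-approximation [8]. Désir et al. [8] obtain much stronger hardness under totally unimodular constraints. For a single cardinality constraint, we know of no earlier family of random utility models with a superconstant gap between the two problems. General ranking and mixed logit models are hard even without constraints [2, 9]. Our Lemma 1 adapts the geometric revenue construction of those two papers.

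**Reductions for general choice models.** The closest positive result is due to Udwani [24]. He converts an unconstrained solver into a $(1/2-\epsilon)$-approximation under cardinality constraints and a $1/4$-approximation under matroids, for models satisfying a structural condition called compatibility. Theorems 1 and 2 show that near-optimal solvers need some condition beyond random utility. A solver that also accepts fixed costs per product is a demand oracle, and such oracles give constant factors for subadditive objectives [3]. The freedom to change revenues is therefore much weaker than the freedom to charge fixed costs.

**Set functions and local search.** Outside random utility, a size constraint is known to turn submodular minimization into a problem that is hard to approximate with value queries [23]. Local search for general choice models was proposed by Jagabathula [20]. The proof of Theorem 3 combines pipage rounding [1, 6] with interference constraints like those used in spectrum auctions [18].

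**Tools from complexity theory.** We use conflict graphs [12], randomized graph products [4], and the hardness of independent set [17, 27]. The random clause sets in Theorem 2 follow Chalermsook et al. [7]. Recovering an assignment from short lists of its Reed–Solomon symbols is an idea of Sivakumar [22]. Dobzinski and Vondrák [11] use list decoding to turn query lower bounds into computational ones. Our construction combines these tools to simulate an optimization oracle on a fully visible random utility model.

## 2 Assortment Optimization

The products are $[n]=\{1,\dots,n\}$, and $0$ is the no-purchase option. In a *random utility model*, the customer draws a ranking of $[n]\cup\{0\}$ and selects her highest-ranked option in $S\cup\{0\}$. We write $\mathbb P(j\mid S)$ for the probability that she selects $j$. Removing other products never lowers this probability.

Our lower bounds use the *mixed multinomial logit* (MMNL) model. Segment $e$ has probability $\lambda_e$ and positive attractions $v^e_j$, and

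$$\mathbb P(j\mid S)=\sum_e\lambda_e\,\frac{v^e_j}{1+\sum_{i\in S}v^e_i},\qquad j\in S.$$

For a revenue vector $r\ge0$, let

$$r(S):=\sum_{j\in S}r_j\,\mathbb P(j\mid S),\qquad r^\star:=\max_S r(S),\qquad r_K^\star:=\max_{|S|\le K}r(S).$$

All inputs are rational and written in binary. An algorithm *attains ratio $\theta$* if, with probability at least $1/2$, it returns a feasible set earning at least $\theta$ times the constrained optimum.

**Definition 1** (Solver). *A $\xi$-solver for a choice model takes any revenue vector $r\ge0$ and returns a set $S\subseteq[n]$ with $r(S)\ge(1-\xi)r^\star$.*

Giving a product zero revenue effectively removes it, so a solver also handles every subcatalog. An algorithm that uses a $\xi$-solver must meet its guarantee whichever $\xi$-solver it is given.

## 3 Handling Capacity Constraints

The argument in [26] for the capacitated problem relies on Lipschitz continuity of the rolling-window extension $\phi_K$. This property already fails for $n=2$ and $K=1$. With $f=-r$ and $x_1>x_2$, that extension equals

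$$(x_1-x_2)f(\{1\})+x_2f(\{2\}).$$

Its limit at $(1/2,1/2)$ is $f(\{2\})/2$ from this side and $f(\{1\})/2$ from the other. Its tightness and rounding properties are unaffected. The following elementary reduction is always available.

**Proposition 1** (Truncation). *Under any random utility model, one call to a $\xi$-solver and $n+1$ evaluations of choice probabilities attain ratio $\max\{1/K,(1-\xi)K/n\}$.*

*Proof.* Since $r(S)\le\sum_{j\in S}r(\{j\})$, the best singleton earns at least $r_K^\star/K$. Let $S$ be the solver's answer, and keep the at most $K$ products with the largest values of $r_j\mathbb P(j\mid S)$. Their sales do not fall, so they earn at least $(K/n)r(S)$. □

From now on, write

$$\rho:=\max\{1/K,\;K/n\}.$$

**Theorem 1** (Price of capacity). *Fix a rational $\beta\in(0,1)$ and $\epsilon>0$. There is $c>0$ with the following property. Unless NP = RP, no randomized polynomial-time algorithm, given an explicit MMNL instance and an $n^{-c}$-solver for its choice model, attains ratio $n^\epsilon\rho$ at capacity $K=\lceil n^\beta\rceil$ for all large $n$.*

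The theorem covers every use of the solver at modified revenues, including Lagrangian adjustments, column generation, and sampling of subcatalogs. Section 4 proves it, with the supporting lemmas proved in Appendix A.

## 4 Our Method

We first describe a convenient way to build MMNL instances (Section 4.1). We then encode a formula in such an instance (Section 4.2) and show how to answer solver calls on it (Section 4.3). Section 4.4 assembles the reduction.

### 4.1 Blocking Models

**Definition 2** (Blocking model). *Each product $j$ has at most three customer classes. A class is a pair $(a,B)$, with size $a>0$ and blocking set $B\subseteq\{1,\dots,j-1\}$. Every product has the class $(\delta,\varnothing)$, for a common $\delta>0$. For weights $w\ge0$, define*

$$\theta_j(S):=\sum_{(a,B)\text{ of }j}a\,\mathbf 1\{S\cap B=\varnothing\},\qquad V_w(S):=\sum_{j\in S}w_j\theta_j(S).$$

A class buys its product unless some member of its blocking set is offered. We write $w(S)=\sum_{j\in S}w_j$ and $w_{\max}=\max_jw_j$.

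**Lemma 1** (Mixed logit realization). *Given a blocking model, one can construct in polynomial time an MMNL model with at most $3n$ segments and numbers $\mu_j>0$ such that*

$$\big|\mathbb P(j\mid S)-\mu_j\theta_j(S)\big|\le2^{-n}\mu_j\theta_j(S)\qquad\text{for all }j\in S\subseteq[n].$$

We identify a revenue vector $r$ with the weights $w_j=\mu_jr_j$. Then $r(S)$ lies within a factor $1\pm2^{-n}$ of $V_w(S)$, simultaneously for all $r$ and $S$. Passing between $r$ and $V_w$ therefore retains at least a fraction $1-2^{1-n}$ of any approximation ratio.

### 4.2 Encoding a Formula

We use the following form of the hardness of independent set.

**Lemma 2** (Gap graphs [17, 27]). *For every language in NP and $\gamma\in(0,1)$, there is a constant $C$ such that the following holds. Given an input of length at most $\ell$, where $\ell\ge2$, and an integer $m\ge\ell^C$, one can construct in time polynomial in $m$ a graph on $[m]$. Its independence number is at least $m^{1-\gamma}$ if the input is in the language, and at most $m^\gamma$ otherwise.*

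Given $\beta$ and $\epsilon$, set

$$h:=\lceil\max\{6/\epsilon,\,2/\beta\}\rceil,\qquad s:=2h^2,\qquad\gamma:=\frac1{2hs},\qquad c:=\frac1{2h}.$$

Suppose that an algorithm $\mathcal A$ attains the ratio in Theorem 1. The instances below have size bounded by a fixed polynomial in $n$, so $\mathcal A$ runs on them in time $n^d$ for some integer $d$. Put $k:=hd+3$.

Let $F$ be a Boolean formula of length $N$, where $N$ is large. Let $m\ge2N$ be a power of two, polynomial in $N$ and large enough for Lemma 2 with $\ell=2N$. Set $n:=m^h$, so that $K\ge m^2$ and $n^\epsilon\ge m^6$. Let $q$ be the largest power of two with $q^s\le n/K$. Then

$$K/n\le q^{-s}\le2^sK/n,\qquad q^{2h}\le m.\tag{1}$$

**Messages.** Let $\mathbb F$ be the field with $m^{ks}$ elements. Identify each *message* $z\in\mathbb F$ with a polynomial of degree less than $ks$ over $\mathbb F_m$. At a *position* $x\in\mathbb F_m$, its *symbol* $z[x]\in[q]$ is given by the first $\log_2q$ bits of the value of this polynomial at $x$. For a uniform message, the symbols are uniform and $ks$-wise independent.

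An assignment $\sigma$ to the variables of $F$ defines the polynomial $P_\sigma(u)=\sum_i\sigma_iu^{i-1}$ over $\mathbb F$, of degree less than $N$. We build one assortment instance for each $u\in\mathbb F$.

**Checks.** Fix $u$. Call a pair $(x,y)\in\mathbb F_m\times[q]$ *true* if $F$ has a satisfying assignment $\sigma$ with $P_\sigma(u)[x]=y$, and *false* otherwise. This is an NP statement of length $N+O(\log m)\le2N$. Let $G_{x,y}$ be its graph from Lemma 2.

A *check* is a triple $(x,y,v)$, where $v\in[m]^{2h}$ is a tuple of vertices of $G_{x,y}$. The check is false if $(x,y)$ is false. Each of the $n$ products consists of $s$ checks, all drawn uniformly and independently.

Two checks *conflict* if they have the same position and either have different symbols, or have the same symbol and contain adjacent vertices. Two products conflict if a check of one conflicts with a check of the other. A check or a product may conflict with itself.

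A *certificate* specifies, at each position $x$, a symbol $y_x$ and an independent set $I_x$ of $G_{x,y_x}$. It *accepts* a product if every check $(x,y,v)$ of that product has $y=y_x$ and $v\in I_x^{2h}$. A set of products is free of conflicts, including self-conflicts, exactly when one certificate accepts all of them.

**Lemma 3** (Random catalog). *With probability at least $1-2e^{-m/8}$, all of the following hold.*

*(a) Every certificate accepts fewer than $m^2$ products that contain a false check.*

*(b) For every set $X$ of at most $ks$ positions, fewer than $m^2$ products have at most $s-2h$ distinct positions outside $X$.*

*(c) If $F$ is satisfiable, some certificate accepts at least $K/(2m)$ products.*

**Demand.** Product $j$ has three customer classes.

- The first has size $\delta:=m^3q^{-s}$ and is never blocked.
- The second has size $m^4$ and is blocked by every earlier product.
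- The third has size $1$ and is blocked by the earlier products that conflict with $j$. It is omitted if $j$ conflicts with itself.

Hence $V_w=D_w+H_w$, where, for nonempty $S$,

$$D_w(S)=\delta\,w(S)+m^4w_{\min S},$$

and $H_w(S)$ is the total weight of the products in $S$ whose third class is present and unblocked. Those products are free of conflicts.

The capacitated instance uses $w\equiv1$. Assume the conclusions of Lemma 3. If $F$ is unsatisfiable, every check is false, so (a) and (1) give, for $|S|\le K$,

$$V_1(S)\le\delta K+m^4+m^2\le3m^4K\rho.\tag{2}$$

If $F$ is satisfiable, (c) gives

$$\max_{|S|\le K}V_1(S)\ge K/(2m).\tag{3}$$

### 4.3 Simulating the Solver

The function $D_w$ is maximized by one of the $n$ suffixes $\{j,\dots,n\}$. We answer every solver call with the best suffix.

To describe when this answer can be wrong, let $T(z)$ be the set of products all of whose checks $(x,y,v)$ satisfy $y=z[x]$.

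**Definition 3** (Exposure). *A weight vector $w$ exposes the message $z$ if*

$$w(T(z))>m^2q^{-s}\,w([n])+m^3w_{\max}.$$

Exposure can be tested without knowing which pairs are true. There are polynomially many messages, so all those exposed by $w$ can be listed in polynomial time.

**Lemma 4** (Exposure is rare). *Under Lemma 3(b), every $w\ge0$ exposes at most a fraction $m^{-k}$ of the messages.*

**Lemma 5** (Suffixes are valid answers). *Assume Lemma 3(a). Suppose that $F$ has exactly one satisfying assignment $\sigma$, and that $w$ does not expose $P_\sigma(u)$. Then the suffix maximizing $D_w$ earns at least $(1-n^{-c})r^\star$ at the corresponding revenue vector.*

### 4.4 Algorithm

We use the decoder of Guruswami and Sudan [16]. Given $E$ distinct points of $\mathbb F^2$, it finds in polynomial time every polynomial of degree less than $N$ that passes through more than $\sqrt{NE}$ of them.

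**Algorithm 1: Deciding a formula with at most one satisfying assignment**

1. For each $u\in\mathbb F$, construct the instance of Section 4.2.
2. Run $\mathcal A$ independently $N$ times on each instance, for at most $n^d$ steps per run. Answer every solver call with the best suffix.
3. Accept if any run returns a feasible set with $V_1(S)>3m^4K\rho$.
4. Let $Z_u$ contain all messages exposed by the calls on instance $u$. Apply the decoder to $\{(u,z):z\in Z_u\}$.
5. Accept if some output is $P_\sigma$ for a satisfying assignment $\sigma$. Otherwise reject.

*Proof of Theorem 1.* Algorithm 1 runs in polynomial time. With probability $1-o(1)$, Lemma 3 holds for all $m^{ks}$ instances, and we condition on this event. If $F$ is unsatisfiable, (2) shows that the algorithm rejects.

Suppose that $F$ has exactly one satisfying assignment $\sigma$, and fix $u$. For the analysis only, consider the solver that returns a true optimum when the call exposes $P_\sigma(u)$, and the best suffix otherwise. By Lemma 5, this is an $n^{-c}$-solver. With this solver, (3) shows that $\mathcal A$ returns, with probability at least $1/2$, a feasible set with

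$$V_1(S)\ge\frac12\,n^\epsilon\rho\,\frac K{2m}\ge\frac{m^5K\rho}4>3m^4K\rho.$$

A simulated run with the same random choices agrees with this run until the first call that exposes $P_\sigma(u)$. Each simulated run therefore, with probability at least $1/2$, either causes acceptance in Step 3 or places $P_\sigma(u)$ in $Z_u$. Except with probability $m^{ks}2^{-N}=o(1)$, either Step 3 accepts or $P_\sigma(u)\in Z_u$ for every $u$.

In the latter case, Lemma 4 gives

$$|Z_u|\le Nn^dm^{-k}|\mathbb F|\le|\mathbb F|/(2N).$$

The decoder thus receives $E\le|\mathbb F|^2/(2N)$ points, and $P_\sigma$ passes through $|\mathbb F|>\sqrt{NE}$ of them. Step 5 accepts.

We have distinguished unsatisfiable formulas from uniquely satisfiable ones in randomized polynomial time. By the theorem of Valiant and Vazirani [25], this implies NP = RP. □

## 5 Performance Guarantees

Theorem 1 treats the solver as a black box of limited accuracy. This section considers two kinds of guarantees that come from actual algorithms.

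### 5.1 Approximation Schemes Do Not Transfer

**Definition 4** (Labeled model). *The products are divided into $K\ge2$ groups. Each group has a scope, which is a subset of a common set of Boolean variables. The products of a group carry distinct labels, each an assignment to its scope. For some integer $1\le t\le K$, we require that*

- *the scopes of any $t$ groups together omit at most $\log_2n$ variables, and*
- *$(Kt)^t\le n$.*

*Two distinct products conflict if their labels disagree on a shared variable. Let $B_j$ be the set of earlier products that conflict with $j$. The labeled model is the MMNL realization of the blocking model in which product $j$ has the classes $(1/K,\varnothing)$ and $(1,B_j)$.*

The groups, labels and $t$ are part of the input. Any two products in one group conflict.

**Theorem 2** (Separation without an oracle).

*(i) On labeled models, the unconstrained problem has a deterministic FPTAS for all revenue vectors.*

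*(ii) Suppose that 3SAT on $N$ variables has no randomized $2^{o(N)}$-time algorithm. Then, for every $\epsilon>0$, no randomized polynomial-time algorithm attains ratio $K^{\epsilon-1}$ on labeled models with capacity $K$. The hard instances have $K\ge n^{1/(\log\log n)^{O(1)}}$.*

*Proof sketch.* To collect the second class of a product, the firm must withhold all earlier products of its group and forgo their first classes. Without a capacity, this sacrifice leaves few worthwhile candidates. Choosing $t$ of them determines almost every variable, and the remaining problem is submodular minimization. With a capacity, almost all first classes must be forgone anyway, so this pruning is unavailable. The full proof is in Appendix A.5.

### 5.2 Local-Search Guarantees Transfer

An assortment is a *local optimum* if no single addition or deletion increases its revenue. A choice model has *locality ratio at most $\alpha$*, where $\alpha\ge1$, if every local optimum earns at least $r^\star/\alpha$ for every $r\ge0$. This condition concerns only the unconstrained problem.

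Let $\mathcal M$ be a matroid on the products, given by an independence oracle, and let $\mathcal P$ be its independent-set polytope. Both the global capacity and the per-nest capacities of [26] have this form. Define

$$p_j:=\mathbb P(j\mid\{j\}),\qquad b_{ij}:=p_j-\mathbb P(j\mid\{i,j\})\quad(i\ne j).$$

Products with $p_j=0$ are never chosen and can be discarded. Our continuous surrogate is

$$\psi(y):=\sum_jr_jy_j\Big(p_j-\sum_{i\ne j}b_{ij}y_i\Big).$$

**Algorithm 2: Optimization from pairs**

1. Evaluate the choice probabilities of all sets of at most two products.
2. Maximize $\sum_jr_jp_jy_j$ over $y\in\mathcal P$, subject to $\sum_{i\ne j}b_{ij}y_i\le p_j/2$ for all $j$.
3. Round $y$ to an independent set by pipage rounding, without decreasing $\psi$.

**Theorem 3** (Transfer of local-search guarantees). *For every random utility model with locality ratio at most $\alpha$, and every matroid, Algorithm 2 runs in deterministic polynomial time and attains ratio $1/(4\alpha)$. It does not need to know $\alpha$.*

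The proof is in Appendix A.6. Its main observation is that the numbers $b_{ij}$ define revenue vectors at which singletons are local optima. The locality ratio then bounds the interference within every assortment. The theorem does not improve the known constants for specific models such as the Markov chain model. Its role is to give a general condition under which some guarantee survives.

## 6 Conclusion

Under standard complexity assumptions, near-optimal unconstrained optimization does not give a useful capacitated guarantee for general random utility models. For solvers of relative error $n^{-c}$ with small $c$, truncation and singletons are essentially optimal at every polynomial capacity. Even an FPTAS does not imply a constant ratio. A model-agnostic method therefore needs a separate argument for capacity, and a bound on the quality of local optima is one such argument.

Our lower bounds leave open the case of exact solvers under random utility. They also use widely spread revenues, which a polynomial gap requires. Indeed, grouping products by revenue and greedily maximizing purchase probability within a group loses only a factor logarithmic in the revenue range.

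## A Detailed Proofs

### A.1 Proof of Lemma 1

Let $\bar a$ be the largest total size of the classes of one product, and put $\Lambda=1+\lceil2^{n+1}\bar a/\delta\rceil$. For each class $(a,B)$ of product $j$, create a segment of probability $a\mu_j$. Here $\mu_j$ is proportional to $\Lambda^{-j}$, normalized so that the probabilities sum to one.

Let $\Gamma=\lceil2^{n+2}/(\delta\mu_n)\rceil\ge n$. In this segment, give attraction $\Gamma$ to $j$, attraction $\Gamma^2$ to each member of $B$, and attraction $1/\Gamma$ to every other product. All these numbers have polynomial bit length.

Fix $j\in S$ and consider three kinds of segments.

- A segment of $j$ buys $j$ with probability at least $1-2/\Gamma$ if it is unblocked, and at most $1/\Gamma$ if it is blocked.
- A segment of an earlier product gives $j$ attraction $1/\Gamma$, so it buys $j$ with probability at most $1/\Gamma$.
- The segments of later products have total probability at most $\bar a\mu_j/(\Lambda-1)$.

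Therefore

$$|\mathbb P(j\mid S)-\mu_j\theta_j(S)|\le\frac2\Gamma+\frac{\bar a\mu_j}{\Lambda-1}\le2^{-n}\delta\mu_j.$$

Since $\theta_j(S)\ge\delta$, the claim follows. □

### A.2 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* By [27], it is NP-hard to distinguish graphs on $\nu\ge2$ vertices with independence number at least $\nu^{1-\gamma/2}$ from those with independence number at most $\nu^{\gamma/2}$. Choose $C$ so that the reduction produces $\nu\le m^{\gamma/2}$.

Take the largest lexicographic power of this graph with at most $m$ vertices. It has at least $m^{1-\gamma/2}$ vertices, and the independence number is multiplicative under this product. Add vertices adjacent to all others until there are exactly $m$. The independence number is now at least $m^{(1-\gamma/2)^2}\ge m^{1-\gamma}$ in the first case, and at most $m^{\gamma/2}$ in the second. □

*Proof of Lemma 3.* If a random product has some property with probability at most $1/n$, then at least $m^2$ products have it with probability at most

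$$\binom n{m^2}n^{-m^2}\le\frac1{(m^2)!}.\tag{4}$$

For (a), fix a certificate. If $(x,y_x)$ is false, then $|I_x|\le m^\gamma$. A random product is therefore accepted and contains a false check with probability at most $s\,m^{-2h(1-\gamma)}$. This is at most $m^{-h}=1/n$ for large $m$. There are at most $(q2^m)^m\le2^{2m^2}$ certificates.

For (b), fix $X$. If a product has at most $s-2h$ distinct positions outside $X$, then at least $2h$ of its checks have a position that lies in $X$ or repeats an earlier one. This has probability at most

$$2^s\big((k+1)s/m\big)^{2h}\le1/n$$

for large $m$. There are at most $2^m$ sets $X$.

By (4), statements (a) and (b) fail with total probability at most $2^{2m^2+1}/(m^2)!\le e^{-m/8}$.

For (c), let $\sigma$ satisfy $F$. Choose $y_x=P_\sigma(u)[x]$ and a maximum independent set at each position. This certificate accepts a random product with probability at least

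$$\big(q^{-1}m^{-2h\gamma}\big)^s=\frac{q^{-s}}m\ge\frac K{nm}.$$

The expected number accepted is at least $K/m\ge m$. By the Chernoff bound, (c) fails with probability at most $e^{-m/8}$. □

### A.3 Proof of Lemma 4

The case $w=0$ is immediate. Otherwise, let $z$ be uniform and put

$$A:=m\,q^{-s}w([n])+m^2w_{\max}>0.$$

Fix products $j_1,\dots,j_\ell$, not necessarily distinct, with $0\le\ell<k$. Let $X$ be their set of positions, so that $|X|\le(k-1)s$. Let $\mathcal E$ be the event that all of them belong to $T(z)$. It depends only on the symbols at $X$.

Suppose that $\Pr(\mathcal E)>0$. If product $j$ has more than $s-2h$ distinct positions outside $X$, then $ks$-wise independence and (1) give

$$\Pr\big(j\in T(z)\mid\mathcal E\big)\le q^{-(s-2h)}\le m\,q^{-s}.$$

By Lemma 3(b), fewer than $m^2$ products are exceptions. Hence

$$\sum_jw_j\Pr\big(j\in T(z)\mid\mathcal E\big)\le A.$$

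Expanding the $k$-th power and applying this bound to one index at a time yields

$$\mathbb E\big[w(T(z))^k\big]=\sum_{j_1,\dots,j_k}w_{j_1}\cdots w_{j_k}\Pr\big(j_1,\dots,j_k\in T(z)\big)\le A^k.$$

A message is exposed exactly when $w(T(z))>mA$. Markov's inequality completes the proof. □

### A.4 Proof of Lemma 5

Put $z^\star=P_\sigma(u)$. Since $\sigma$ is unique, $(x,y)$ is true exactly when $y=z^\star[x]$. Every product outside $T(z^\star)$ thus contains a false check.

The products counted by $H_w(S)$ are accepted by one certificate. By Lemma 3(a), fewer than $m^2$ of them lie outside $T(z^\star)$. As $z^\star$ is not exposed,

$$H_w(S)\le w(T(z^\star))+m^2w_{\max}\le m^2q^{-s}w([n])+2m^3w_{\max}.$$

Let $D^\star=\max_SD_w(S)$. Offering everything gives $D^\star\ge m^3q^{-s}w([n])$. Offering only the heaviest product gives $D^\star\ge m^4w_{\max}$. Therefore $H_w(S)\le3D^\star/m$ for every $S$.

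The best suffix has $V_w\ge D^\star$, while every set has $V_w\le(1+3/m)D^\star$. By Lemma 1, its revenue ratio is at least

$$(1-3/m)(1-2^{1-n})\ge1-m^{-1/2}=1-n^{-c}$$

for large $m$. □

### A.5 Proof of Theorem 2

#### A.5.1 The approximation scheme

Let $\xi\in(0,1)$ be the required error. If $\xi<2^{2-n}$, enumerate all assortments.

Otherwise, assume $w\ne0$ and replace every weight below $\xi w_{\max}/(8n)$ by zero. Since $\theta_j\le2$, this lowers each $V_w(S)$ by at most $\xi w_{\max}/4$, while the optimum is at least $w_{\max}$. By Lemma 1, it suffices to maximize $V_w$ exactly for the truncated weights.

**Reformulation.** For a conflict-free set $I$, define

$$B(I):=\bigcup_{j\in I}B_j,\qquad\Phi(I):=w(I)-w(B(I))/K.$$

The assortment $[n]\setminus B(I)$ contains $I$ and has value at least $w([n])/K+\Phi(I)$. Conversely, given $S$, let $I=\{j\in S:S\cap B_j=\varnothing\}$. This set is conflict-free and $S\cap B(I)=\varnothing$, so $V_w(S)\le w([n])/K+\Phi(I)$. It therefore suffices to maximize $\Phi$ over conflict-free sets.

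Let $I^\star$ be a maximizer with no zero-weight member. It has at most $K$ elements. List them as $j_1,j_2,\dots$ in nonincreasing order of weight, and put $I_\ell=\{j_1,\dots,j_\ell\}$.

**Few candidates.** Call $j$ a *successor* of $I$ if

$$j\notin B(I),\qquad w_j>0,\qquad w(B_j\setminus B(I))\le K^2w_j.$$

The inequality $\Phi(I^\star)\ge\Phi(I_{\ell-1})$ gives

$$\frac{w(B_{j_\ell}\setminus B(I_{\ell-1}))}K\le w(I^\star\setminus I_{\ell-1})\le Kw_{j_\ell}.$$

Also, $j_\ell\notin B(I_{\ell-1})$ because $I^\star$ is conflict-free. Thus $j_\ell$ is a successor of $I_{\ell-1}$.

To count the successors of a set $I$, list in increasing order the products of one group that lie outside $B(I)$. Each product is blocked by all earlier ones in this list. Every successor therefore multiplies the running sum of weights by at least $1+K^{-2}$. After the first successor, this sum lies between $\xi w_{\max}/(8n)$ and $nw_{\max}$.

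With $\Delta:=\ln(8n^2/\xi)$, a group thus contains at most $1+2K^2\Delta$ successors, and there are at most $3K^3\Delta$ in total. Using $\Delta^t\le t^te^\Delta$, the number of successor sequences of length at most $t$, starting from the empty set, is at most

$$2(3K^3\Delta)^t\le2(Kt)^{5t}e^\Delta\le16n^7/\xi.$$

**Completion.** Enumerate these sequences, keep those consisting of distinct, conflict-free products, and evaluate $\Phi$ on each. This finds $I^\star$ if $|I^\star|\le t$.

A retained sequence of length $t$ uses $t$ distinct groups, so its labels extend to at most $n$ total assignments $\sigma$. For each such $\sigma$, let $J_\sigma$ be the set of products whose labels agree with $\sigma$. This set is conflict-free. On its subsets, $-\Phi$ is a coverage function minus a modular function, and is therefore submodular. We minimize it exactly in polynomial time [15].

If $|I^\star|>t$, some total assignment extends all labels of $I^\star$. It is among those enumerated for the sequence $j_1,\dots,j_t$, and it satisfies $I^\star\subseteq J_\sigma$. The best set found therefore maximizes $\Phi$. The running time is polynomial in the input size and $1/\xi$. □

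#### A.5.2 Hardness under a capacity

By sparsification [19], the hypothesis also rules out randomized time $2^{o(N)}$ for 3SAT with $N$ clauses. Dinur's theorem [10] provides constants $C,\eta>0$ and a polynomial-time reduction to a 3-CNF formula with $M$ clauses, where $N\le M\le N(\log N)^C$. The reduction preserves satisfiability. In the unsatisfiable case, every assignment violates at least $\eta M$ clauses. We may assume that every variable occurs in a clause.

For large $N$, set

$$L:=\lceil(\log N)^{C+1}\rceil,\qquad t:=2L^2,\qquad K:=\lfloor2^{M/L^3}\rfloor.$$

Draw $K$ independent clause sets, each including every clause independently with probability $1/L$.

Some set has more than $2M/L$ clauses with probability at most $Ke^{-M/(3L)}=o(1)$. Some $t$ of the sets jointly miss at least $M/L$ clauses with probability at most

$$2^MK^te^{-tM/L^2}\le2^{M+2M/L}e^{-2M}=o(1).$$

Condition on neither event occurring.

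Add $\lceil3M/L\rceil$ new variables that occur in no clause. Create one group for each clause set. Its scope consists of the variables of those clauses and all the new variables. Its labels are all assignments to the scope that satisfy those clauses. If a group is empty, the formula is unsatisfiable and we stop. Otherwise,

$$2^{3M/L}\le n\le2^{10M/L}=2^{o(N)}.$$

Any $t$ scopes omit at most $3M/L\le\log_2n$ variables. Also, $t\le K$ and $(Kt)^t\le2^{2M/L}t^t\le n$. We have therefore constructed a labeled model. It satisfies $\log K\ge(\log n)/(11L^2)$, where $L=(\log\log n)^{O(1)}$.

Use $w\equiv1$ and capacity $K$. If the formula is satisfiable, one total assignment supplies a conflict-free set with a product in each group. This set has $V_1\ge K$.

If the formula is unsatisfiable, no $t$ products are conflict-free. Their labels would otherwise extend to an assignment violating fewer than $M/L<\eta M$ clauses. Every feasible set then has

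$$V_1(S)\le|S|/K+(t-1)\le t.$$

By Lemma 1, an algorithm attaining ratio $K^{\epsilon-1}$ finds, in the satisfiable case and with probability at least $1/2$, a feasible set with $V_1(S)\ge K^\epsilon/2>t$. Two runs therefore decide the formula with bounded error in time $2^{o(N)}$, contradicting the hypothesis. □

### A.6 Proof of Theorem 3

**The surrogate is a lower bound.** Under random utility, $b_{ij}$ is the probability that the customer ranks $i$ above $j$, and $j$ above the no-purchase option. The union bound gives

$$\mathbb P(j\mid S)\ge p_j-\sum_{i\in S\setminus\{j\}}b_{ij},\qquad j\in S.$$

Hence $r(S)\ge\psi(\mathbf 1_S)$.

**The linear program has large value.** Let $S^\star$ be an optimal independent set of $\mathcal M$. Put $x_i=\mathbb P(i\mid S^\star)$, with $x_i=0$ outside $S^\star$.

Fix $j$, and consider the revenue vector with $r'_j=1$ and $r'_i=b_{ij}/p_i$ for $i\ne j$. For each $i\ne j$,

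$$r'(\{i,j\})=p_j-b_{ij}+\frac{b_{ij}}{p_i}\,\mathbb P(i\mid\{i,j\})\le p_j=r'(\{j\}).$$

Deleting $j$ earns zero, so $\{j\}$ is a local optimum for $r'$. The locality ratio implies

$$\sum_{i\ne j}\frac{b_{ij}}{p_i}\,x_i\le r'(S^\star)\le\alpha p_j.\tag{5}$$

Define $y_i^\star=x_i/(2\alpha p_i)$. Since $y^\star\le\mathbf 1_{S^\star}$, this vector lies in $\mathcal P$. By (5), it satisfies the other constraints of Step 2. Its objective value is $r(S^\star)/(2\alpha)$. An optimal solution $y$ of the linear program, computable in polynomial time [15], therefore satisfies

$$\psi(y)\ge\frac12\sum_jr_jp_jy_j\ge\frac{r(S^\star)}{4\alpha}.$$

**Rounding loses nothing.** Add $n$ free dummy elements to $\mathcal M$ and truncate the result to rank $n$. The vector $(y,\mathbf 1-y)$ lies in the base polytope of this matroid. Extend $\psi$ so that it ignores the dummy coordinates.

The function $\psi$ is multilinear and quadratic, with nonpositive mixed derivatives. It is thus convex along every direction $e_i-e_j$. Pipage rounding [6] reaches a base in polynomially many steps. Each step moves to either endpoint of a segment through the current point, in such a direction. Choosing the endpoint with the larger value never decreases $\psi$.

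Deleting the dummies leaves an independent set $S$ with

$$r(S)\ge\psi(\mathbf 1_S)\ge\psi(y)\ge\frac{r(S^\star)}{4\alpha}.\qquad\square$$
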